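# Denoising the task prior governs inference-time feature learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained transformers can extract the feature vector $\beta$ of a single-index task from a test prompt, and they need fewer examples if they have memorized a subspace containing $\beta$. We ask what arbitrary knowledge of the task distribution is worth. Our answer depends on the generative exponent $k$ and on one scalar curve: the accuracy $q(\tau)$ with which $\beta$ can be denoised from $\sqrt\tau\beta+\mathcal N(0,I)$, given the weights. For every task prior and every pretraining procedure, we prove that low-degree predictors need context length
$$N^*=\sup_\tau\ \frac{\tau}{(q(\tau)+1/\tau)^{k-1}}$$
up to logarithmic factors, where $\tau$ ranges over the levels at which denoising is still inaccurate. Conversely, once a detectably correlated direction is available, softmax attention alternating with denoisers succeeds at this length. As a consequence we determine the tradeoff between memorization and inference-time feature learning. For $k\ge2$ and a pool of random tasks in dimension $r$, storing $b=o(r)$ bits per task leads to context length $r\,(r/\max\{b,\sqrt r\})^{k-2}$, and no encoding lets a low-degree predictor do better.

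## 1 Introduction

In-context learning (ICL) allows a pretrained model to fit a new function from labeled examples in its prompt (Garg et al., 2022). Nishikawa et al. (2025) showed that this can include feature learning. Their tasks are single-index models $y\approx\sigma_*(\langle\beta,x\rangle)$ with a polynomial link, where $\beta$ is drawn from an $r$-dimensional subspace of $\mathbb R^d$. Pretraining stores the subspace in the attention matrix. At test time, softmax attention extracts the feature from $\tilde O(r^{3k/2})$ examples, where $k$ is the generative exponent of the link.

**What Pretraining Provides.** A subspace is only one kind of knowledge about tasks. Features may be sparse, have a decaying spectrum, or come from a generative model. Mutual information does not measure the value of such knowledge, because the obstacle to learning single-index models is often computational. Under the uniform prior, $O(d)$ examples determine $\beta$, but efficient algorithms appear to need $d^{k/2}$ (Damian et al., 2024).

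**Q1:** *For a general task distribution, which property of the model's knowledge determines the context length it needs?*

**Memorization and Feature Learning.** A model with limited capacity can memorize its tasks only in part. Nishikawa et al. (2025) end by asking whether memorization and inference-time feature learning trade off or interact. Answering this requires a lower bound that covers every way of using the memory. Conditioned on an arbitrary encoding, however, $\beta$ has neither independent coordinates nor any symmetry.

**Q2:** *How many in-context examples is a stored bit worth?*

### 1.1 Our Contributions

Let $\theta$ denote the pretrained weights and define the *denoising curve*
$$q(\tau)=\mathbb E\,\big\|\mathbb E[\beta\mid\theta,\ \sqrt\tau\beta+g]\big\|^2,\qquad g\sim\mathcal N(0,I_d).\tag{1.1}$$

**Theorem 1** (informal). *Let $(\theta,\beta)$ have any joint law with $\|\beta\|=1$. If $N\ll\tau/(q(\tau)+1/\tau)^{k-1}$, then every low-degree predictor with $N$ in-context examples has risk at least $1-q(\tau)-o(1)$. Conversely, suppose that $N$ exceeds these thresholds on every substantial subpopulation of tasks, and suffices to find a first correlated direction. Then an attention network with denoisers attains risk $o(1)$.*

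We add three comments.

- The lower bound makes no assumption on the prior or on pretraining, and the dimension does not appear in it. It also holds for tensor PCA with an arbitrary prior (Proposition 10).
- It answers Q2 with matching polynomial-time upper bounds (Corollary 6). For uniform tasks, the first $\sqrt r$ bits per task do not change the exponent of the context length. Beyond that point, doubling the memory divides the length by $2^{k-2}$.
- The upper bound identifies what is useful to memorize, namely denoisers of the task prior. Projection onto a memorized subspace is the simplest example.

The main technical step is a regularity argument for posteriors. We adaptively reveal the part of the data that is linear in the unknown component of $\beta$. An energy increment shows that, at some round, the rest of the data is useless to low-degree polynomials.

### 1.2 Related Work

**In-context Learning of Single-index Models.** Oko et al. (2024) introduced the subspace model, and Kuwataka & Suzuki (2025) studied it with test-time training. Gu et al. (2026) computed memorization and generalization errors of two one-layer architectures by the replica method. Raventós et al. (2023) and Lin & Lee (2024) contrasted task retrieval with task learning in linear regression. Outside ICL, computationally optimal rates are known for the uniform prior (Damian et al., 2024) and the sparse prior (Chen et al., 2025).

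**Low-degree Estimation.** Lower bounds for estimation were developed by Schramm & Wein (2022) and Sohn & Wein (2025). Fu & Sohn (2026) treat tensor PCA with i.i.d. entries, and Tsirkas et al. (2026) treat Gaussian models whose priors have nonnegative low-order cumulants. For spiked matrices with product priors, Montanari & Wein (2022), Li (2026) and Fu et al. (2026) show that approximate message passing (AMP) is optimal among polynomials. Li also conditions on an auxiliary channel. Hardness under leakage of the secret was studied as a conjecture by Brennan & Bresler (2020).

**Denoising and Message Passing.** Denoising predicts thresholds in compressed sensing (Donoho et al., 2013), and AMP can be run with general denoisers (Metzler et al., 2016; Berthier et al., 2020). Montanari & Richard (2014) analyzed tensor PCA started from a correlated vector. Our upper bound follows these ideas. Our lower bound uses Gaussian conditioning as in Bolthausen (2014) and Celentano et al. (2020). Its pigeonhole step is related to correlation rounding and stochastic localization (Raghavendra & Tan, 2012; Eldan, 2020; El Alaoui & Montanari, 2022).

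## 2 Preliminaries

**Notations.** We write $\gamma_d=\mathcal N(0,I_d)$, and $g,g'$ for independent standard Gaussian vectors. $\mathrm{He}_j$ denotes the Hermite polynomial or Hermite tensor of degree $j$. Tensors carry the Hilbert–Schmidt norm. $P_V$ is the orthogonal projection onto $V$, and $P_V^\perp=I-P_V$. The *overlap* of a unit vector $v$ is $\langle v,\beta\rangle^2$. We call $\sqrt\tau\beta+g$ an *observation of strength $\tau$*. Constants $c,C$ depend only on the label distribution and may change between lines. We always take $\epsilon,\delta\in(0,1/4]$.

### 2.1 In-Context Learning

A prompt consists of $N\ge1$ examples $(x_i,y_i)$ and a query $x$. The inputs are independent draws from $\gamma_d$. Each label is drawn from a fixed conditional law given $z_i=\langle\beta,x_i\rangle$. The link is $\sigma_*(z)=\mathbb E[y\mid z]$, and the risk of a predictor $f$ is
$$\mathcal R(f)=\mathbb E\big(f-\sigma_*(\langle\beta,x\rangle)\big)^2 .$$

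### 2.2 Single-index Models

**Assumption 2.** *For $z\sim\mathcal N(0,1)$ the following hold.*

1. *$\mathbb E\sigma_*=0$, $\mathbb E\sigma_*^2=1$, $\mathbb E(\sigma_*')^2<\infty$ and $\mathbb Ey^4<\infty$.*
2. *Given $z$, the label has a density $\ell(z,\cdot)$ with respect to a probability measure $\nu$, where $\ell\ge c_0>0$ and $\ell\in L^2(\gamma_1\otimes\nu)$.*

The zero predictor thus has risk $1$. The *generative exponent* (Damian et al., 2024) is
$$k=\min\{j\ge1:\ \mathbb E[\mathrm{He}_j(z)\mid y]\not\equiv0\}.$$

The assumption covers polynomial links with Gaussian noise and any fixed positive fraction of Student-$t_5$ outliers. It also covers binary labels with smooth class probabilities and random flips, which realize every $k$.

Only the lower bound uses part 2. Some such condition is necessary for arbitrary priors: with a linear link, two-point noise and a countable prior, one example identifies $\beta$.

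## 3 Problem Setting

### 3.1 Task Setup

The weights $\theta$ and the unit vector $\beta$ have an arbitrary joint law, and the prompt is independent of $\theta$ given $\beta$. The predictor may depend on this law in any way. A constant $\theta$ therefore models perfect knowledge of a fixed prior. A random $\theta$ models partial knowledge of a random subspace or task pool.

An average such as (1.1) can hide a hard subpopulation. Let $q_\delta(\tau)$ be the infimum of (1.1) over all laws obtained by conditioning $(\theta,\beta)$ on an event of probability at least $\delta$. With $\sup\emptyset=0$, put
$$N^*_{\epsilon,\delta}=\sup\Big\{\frac{\tau}{(q_\delta(\tau)+1/\tau)^{k-1}}\ :\ \tau>0,\ q_\delta(\tau)\le1-\epsilon\Big\}.\tag{3.1}$$
Since $q_\delta(\tau)\ge1-d/\tau$, only $\tau\le d/\epsilon$ contribute.

### 3.2 Predictors

**Definition 3.** *A predictor has degree $D$ if it can be written as*
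$$f=\sum_{I\subset[N],\ |I|\le D}f_I\big(\theta,\ x,\ (x_i,y_i)_{i\in I}\big)$$
*with arbitrary measurable functions $f_I$.*

This is a samplewise notion of degree (Brennan et al., 2021; Kunisky, 2025), and it places no limit on the number of parameters. The class contains all polynomials of degree $D$. With $D=6^L$, it also contains all transformers with an arbitrary token embedding followed by $L$ blocks of linear attention and bilinear feed-forward layers.

**Definition 4.** *An attention network alternates feed-forward maps with softmax heads*
$$\mathrm{Attn}(v,\varphi)=\frac{\sum_{i\in B}e^{\langle v,x_i\rangle}\varphi(x_i,y_i)}{\sum_{i\in B}e^{\langle v,x_i\rangle}} .$$
*Here $B$ is a block of the prompt, $\varphi$ is a token embedding, and $v$ is computed from $\theta$ and earlier head outputs.*

We describe the feed-forward maps as algorithms. They use linear algebra, comparisons, Gaussian randomness, evaluation of $\sigma_*$, and calls to denoisers.

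**Definition 5.** *An $(M,r,\mu)$-foothold is a list of $r$-dimensional subspaces $W_1,\dots,W_M$, determined by $\theta$, such that $\max_j\|P_{W_j}\beta\|^2\ge\mu$ with probability at least $1-\delta$. For $k\ge2$ its cost is $N_0=(r/\mu^2)^{k/2}$. For $k=1$ none is needed, and we set $N_0=M=\mu=1$.*

A memorized support is a $(1,r,1)$-foothold. A list of weakly correlated directions is an $(M,1,\mu)$-foothold.

## 4 Main Result: Context Length from the Denoising Curve

### 4.1 Main Theorem

**Theorem 1.** *Under Assumption 2, the following hold for every joint law of $(\theta,\beta)$.*

1. *(Lower bound) For any $\tau>0$ and $D\ge1$, suppose that*
$$N\le\Big(\frac{\epsilon}{D\log(e+\tau)}\Big)^{C}\frac{\tau}{(q(\tau)+1/\tau)^{k-1}} .$$
*Then every predictor of degree $D$ satisfies $\mathcal R(f)\ge1-q(\tau)-\epsilon$. In particular, $\mathcal R(f)\ge\epsilon\delta/2$ whenever $N\le(\epsilon/(D\log ed))^{C}N^*_{\epsilon,\delta}$.*

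2. *(Upper bound) Given an $(M,r,\mu)$-foothold, suppose that*
$$N\ge\Big(\frac{\log(edM/\mu)}{\epsilon\delta}\Big)^{C}\big(N^*_{\epsilon,\delta}+N_0\big).$$
*Then an attention network with $O(\log(2/\mu))$ layers has risk at most $C(\epsilon+\delta\log(2/\mu))$.*

### 4.2 Implications of the Main Theorem

To model limited memory, draw a pool of $M$ independent tasks from a prior, and choose the test feature uniformly from the pool. The weights are any randomized encoding of the pool into $Mb$ bits. The predictor has no other access to the pool.

| Prior on $\beta$ | Bits per task | Context length $\bar N$ |
|:--|:--|:--|
| Uniform on the sphere of a fixed $r$-dimensional subspace | $b\le\sqrt r$ | $r^{k/2}$ |
| The same | $\sqrt r\le b=o(r)$ | $r\,(r/b)^{k-2}$ |
| Uniform with $s\le\sqrt d$ nonzero entries $\pm s^{-1/2}$ | $b=o(s)$ | $s\,(s/(b+1))^{k-1}$ |
| Independent uniform signs, $\beta_j^2\propto j^{-a}$, fixed $a\in[0,1)$ | $0$ | $d^{\max\{1,\ k\min(1/2,\,1-a)\}}$ |

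*Table 4.1. Context lengths for $k\ge2$, up to logarithmic factors.*

**Corollary 6.** *Let $k\ge2$, $d\to\infty$, $r,s\ge d^{\Omega(1)}$ and $M\le d^{O(1)}$. In each row of Table 4.1:*

- *for every encoding, predictors of degree $D$ with $N\le\bar N/(D\log d)^C$ have risk at least $1-o(1)$;*
- *for some encoding, a polynomial-time attention network has risk $o(1)$ with $N=\tilde O(\bar N)$.*

**(i) The Two Mechanisms Cooperate.** Take uniform tasks, $k=4$ and $b=r^{3/4}$. The memory alone explains a vanishing fraction of the target. So does a prompt of length $\tilde O(r^{3/2})$ alone, for low-degree predictors. Together they give vanishing risk.

**(ii) When a Tradeoff Exists.** For uniform tasks with $k=2$, partial memory does not change the exponent. For $k\ge3$ it starts to do so at $\sqrt r$ bits. For sparse tasks there is a tradeoff already at $k=2$, which includes even polynomial links.

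**(iii) Simple Memories Are Optimal.** The upper bounds store only the signs of a few coordinates of each task. No other code improves the exponent for low-degree predictors, even if it stores the tasks jointly.

### 4.3 Comparison Against Prior Work

The rates $r^{k/2}$ and $s^k$ at $b=0$ are those of Damian et al. (2024) and Chen et al. (2025). Theorem 1 derives both from one formula, and it remains valid after conditioning on arbitrary weights. The AMP optimality results above identify the asymptotic error for product priors. We lose logarithmic factors in $N$, but allow every prior and every $k$.

For the subspace prior and polynomial links, our upper bound is $\tilde O(r)$, compared with $\tilde O(r^{3k/2})$ in Nishikawa et al. (2025). Their theorem includes gradient-based pretraining, whereas our network is constructed.

There are three other limits. The lower bound concerns Definition 3, which does not contain general softmax networks. The denoisers in part 2 need not be efficient for an arbitrary prior. Finally, the two context lengths in Theorem 1 agree only when $N_0=\tilde O(N^*)$.

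## 5 Proof Overview

### 5.1 One Attention Head Is One Gaussian Observation

Let $v$ have overlap $q$. A head with query proportional to $v$, applied to $n$ examples, can simulate an observation of strength about $nq^{k-1}$. Denoising it gives the recursion
$$\tau\longmapsto n\,q(\tau)^{k-1},$$
which stalls if $n<\tau/q(\tau)^{k-1}$. The additional term $1/\tau$ in (3.1) is necessary, because spectral methods can outperform this recursion at very small overlap.

### 5.2 From Prompts to Gaussian Tensors

A variance comparison turns any predictor of degree $D$ into a polynomial of degree $D$ in noisy copies of $\beta^{\otimes j}$, $j\ge k$, without increasing its risk. These tensors may be easy to distinguish from noise, so a direct comparison with pure noise fails.

### 5.3 Revealing the Linear Part

We grow a subspace $V$ and reveal all tensor entries with at most one index outside $V$. In each round we also reveal a weak fresh observation, and we add the new posterior mean to $V$.

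The whole transcript can be simulated from an observation of strength $\tau/2$ and a short message about $\beta$. Hence $\mathbb E\|P_V\beta\|^2$ is not much larger than $q(\tau)$. Some round must therefore add almost nothing to this quantity. In that round, a weak observation of $P_V^\perp\beta$ is close to pure noise in total variation.

After discarding a small part of the posterior, this closeness bounds all low-order moments of $P_V^\perp\beta$. The unrevealed entries are at least quadratic in $P_V^\perp\beta$, and these moment bounds make them useless to polynomials.

## 6 Conclusion and Future Direction

For every task prior, the denoising curve bounds what pretraining can do for low-degree feature learning. Attention with denoisers attains this bound once it has a foothold. This gives matching exponents for the tradeoff between stored bits and context length.

Two questions remain open here. We do not know the optimal cost of the first foothold for a general prior, especially when denoising is itself computationally hard. We also have not shown that gradient-based pretraining finds the denoisers.

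# A Preliminaries

We use two standard results. The I–MMSE identity (Guo et al., 2005) states that, for a bounded random vector $u$,
$$I(u;\sqrt t\,u+g)=\tfrac12\int_0^t\mathbb E\big\|u-\mathbb E[u\mid\sqrt{t'}u+g]\big\|^2dt'.$$
The integrand is nonincreasing, and the identity also holds conditionally on side information. Equivalently,
$$\mathrm{KL}\big(\mathrm{law}(\sqrt t\,u+g)\,\|\,\gamma_d\big)=\tfrac12\int_0^t\mathbb E\big\|\mathbb E[u\mid\sqrt{t'}u+g]\big\|^2dt'.\tag{A.1}$$

The inequality of Carbery & Wright (2001) states that a nonzero polynomial $p$ of degree $j$ satisfies $\mathbb P(|p(g)|\le t\|p\|_{L^2})\le Cj\,t^{1/j}$.

**Lemma 7** (Value of a short message). *Let $\mathcal O$ consist of $\theta$, an observation of strength $\tau/2$, and independent randomness. If $I(\beta;A\mid\mathcal O)\le B$, then*
$$\mathbb E\|\mathbb E[\beta\mid\mathcal O,A]\|^2\le q(\tau)+4B/\tau .$$

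*Proof.* Let $\xi$ be a fresh observation of strength $\tau/2$. Strengths of independent observations add. The I–MMSE identity and the chain rule therefore give
$$\tfrac\tau4(1-q(\tau))\le I(\beta;\xi\mid\mathcal O)\le B+I(\beta;\xi\mid\mathcal O,A)\le B+\tfrac\tau4\big(1-\mathbb E\|\mathbb E[\beta\mid\mathcal O,A]\|^2\big).\qquad\square$$

**Lemma 8** (From total variation to moments). *Let $u$ be a bounded random vector under a probability measure $\pi$, and put $\Delta=\mathrm{TV}(\mathrm{law}(u+g),\gamma_d)$. For each integer $J\ge1$ there is a measure $\pi'\le\pi$ of mass at least $1-2\Delta-2\epsilon$ such that*
$$\Big\|\int u^{\otimes j}d\pi'\Big\|\le(CJ/\epsilon)^{3j},\qquad1\le j\le J .$$

*Proof.* Fix tensors $T_1,\dots,T_J$ of norm at most one, and put $p_j(x)=\langle T_j,\mathrm{He}_j(x)\rangle$. Then $\mathbb Ep_j(g)^2\le j!$ and $\mathbb E_gp_j(u+g)=\langle T_j,u^{\otimes j}\rangle$. By Chebyshev's inequality, the set
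$$S=\{x:\ |p_j(x)|>\sqrt{j!J/\epsilon}\ \text{ for some }j\}$$
has $\gamma_d(S)\le\epsilon$. Hence $\mathbb P(u+g\in S)\le\Delta+\epsilon$.

Let $a_j=(Cj)^j\sqrt{j!J/\epsilon}$. If $|\langle T_j,u^{\otimes j}\rangle|>a_j$ for some $j$, then $\|p_j(u+\cdot)\|_{L^2}>a_j$, and Carbery–Wright gives $\mathbb P_g(u+g\in S)\ge1/2$. Such $u$ therefore have probability at most $2\Delta+2\epsilon$.

Let $\mathcal W$ be the set of functions $0\le w\le1$ with $\int w\,d\pi\ge1-2\Delta-2\epsilon$. Taking $w$ to be the indicator of the remaining $u$ shows that
$$\max_{(T_j)}\ \min_{w\in\mathcal W}\ \sum_j a_j^{-1}\Big\langle T_j,\int w\,u^{\otimes j}d\pi\Big\rangle\le J .$$
The tuples of moments generated by $\mathcal W$ form a compact convex set in a finite-dimensional space. By the minimax theorem, a single $w$ satisfies $\sum_ja_j^{-1}\|\int w\,u^{\otimes j}d\pi\|\le J$. Take $\pi'=w\pi$. $\square$

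**Lemma 9** (Small moments). *Let $\pi'$ be a measure on $\beta$ of mass $p\le1$. Let $\Psi_\beta$ be bounded vectors in a Euclidean space with standard Gaussian vector $W$, and let $F_\beta$ be unit vectors in a Hilbert space $\mathcal E$. Suppose that*
$$\iint|\langle\Psi_\beta,\Psi_{\beta'}\rangle|^j\,d\pi'd\pi'\le\rho^{2j}\quad(1\le j\le2D),\qquad\rho=\frac{\epsilon}{4\sqrt D}.$$
*Then every $\mathcal E$-valued polynomial $f$ of degree $D$ satisfies*
$$\int\mathbb E\|f(\Psi_\beta+W)-F_\beta\|^2d\pi'\ge1-\Big\|\int F_\beta\,d\pi'\Big\|^2-C(1-p+\epsilon).$$

*Proof.* We may assume $p\ge1/2$. Put $a^2=\mathbb E\|f(W)\|^2$. The Hermite expansion gives $\mathbb E\|\nabla^jf(W)\|^2\le D^ja^2$. By the Leibniz rule and Cauchy–Schwarz,
$$\big\|\mathbb E\nabla^j(\|f\|^2)(W)\big\|\le(2\sqrt D)^ja^2 .$$
For $j\ge1$, the hypothesis bounds both $\|\int\Psi_\beta^{\otimes j}d\pi'\|$ and $\|\int\Psi_\beta^{\otimes j}\otimes F_\beta\,d\pi'\|$ by $\rho^j$. Expand in powers of $\Psi_\beta$ and use $e^{2\sqrt D\rho}-1\le\epsilon$. This yields
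$$\int\mathbb E\|f(\Psi_\beta+W)\|^2d\pi'\ge(p-\epsilon)a^2,\qquad
\int\mathbb E\langle f(\Psi_\beta+W),F_\beta\rangle d\pi'\le a\Big(\Big\|\int F_\beta d\pi'\Big\|+\epsilon\Big).$$
Minimizing over $a$ gives the lower bound $p-(\|\int F_\beta d\pi'\|+\epsilon)^2/(p-\epsilon)$, which implies the claim. $\square$

# B Proof of the Lower Bound

Throughout this section,
$$\Lambda=D\log(e+\tau)/\epsilon\ge4,\qquad\bar q=q(\tau)+1/\tau .$$
Take finitely many coefficients $\lambda_j$, $j\ge k$, with $\sum_j\lambda_j^2\le1$. Define
$$\Phi(u)=\sqrt n\,(\lambda_ju^{\otimes j})_j,\qquad\phi(t)=\sum_j\lambda_j^2t^j,\qquad Y=\Phi(\beta)+W,$$
where $W$ is standard Gaussian and independent of $(\theta,\beta)$.

**Proposition 10.** *Let $F_\beta$ be unit vectors in a Hilbert space with $|\langle F_\beta,F_{\beta'}\rangle|\le|\langle\beta,\beta'\rangle|$. There are constants $C_0,C$, depending only on $k$, with the following property. If $1\le n\le\Lambda^{-C_0}\tau\bar q^{\,1-k}$, then every polynomial $f_\theta$ of degree $D$, with coefficients depending on $\theta$, satisfies*
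$$\mathbb E\|f_\theta(Y)-F_\beta\|^2\ge1-q(\tau)-C\epsilon .$$

We prove this in B.1–B.3. The constants $C$ do not depend on $C_0$, which is chosen last.

## B.1 The Revealing Process

Since $\bar q\ge1/\tau$, the hypothesis gives $\tau^k\ge\Lambda^{C_0}n$. In particular $\bar q\le2$. The quantity $\omega=\sqrt{\bar q/\tau}$ satisfies
$$1/\tau\le\omega\le\bar q,\qquad\Lambda^C\omega\le\epsilon,\tag{B.1}$$
where the last inequality holds for any fixed $C$ once $C_0$ is large. Set
$$m=\lceil\Lambda^3\tau\omega\rceil,\qquad\tau_0=\frac{\tau}{4m},\qquad h=\min\{\Lambda^5\bar q,\ 1-\epsilon\},\qquad\eta=\tau^{-k-5}.$$
Then $m\le\tau$ and $1/\tau_0\le8\Lambda^3\omega$.

For a subspace $V\subset\mathbb R^d$, let $\Pi_V$ project onto the span of the simple tensors having all but at most one factor in $V$. These projections increase with $V$. For $u\in V$ and $w\perp V$,
$$\Pi_V\Phi(u+w)=\Phi(u)+\nabla\Phi(u)w,\qquad\|\nabla\Phi(u)w\|^2=n\phi'(\|u\|^2)\|w\|^2.\tag{B.2}$$

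Start with $V_0=\{0\}$ and $\hat\beta_0=0$. Reveal $\theta$ and $\Pi_{V_0}Y$; the latter is zero unless $k=1$. Write $\mathcal F_i$ for the information revealed through round $i$. Round $i=1,\dots,m$ has three steps.

1. Reveal a fresh observation $\xi_i$ of strength $\tau_0$. Put $u_i=P_{V_{i-1}}^\perp\mathbb E[\beta\mid\mathcal F_{i-1},\xi_i]$ and $v_i=u_i/\|u_i\|$, with $v_i=0$ if $u_i=0$. Set $V_i=V_{i-1}+\mathbb Rv_i$.
2. Reveal $a_i$, which is $\langle\beta,v_i\rangle$ rounded toward zero to a multiple of $\eta$. Set $\hat\beta_i=\hat\beta_{i-1}+a_iv_i$. If $\|\hat\beta_i\|^2>h$, stop the process.
3. Otherwise reveal $(\Pi_{V_i}-\Pi_{V_{i-1}})Y$.

Let $V$ and $\hat\beta$ be the final values. The rounding ensures that
$$\langle\beta,\hat\beta_i\rangle\ge\|\hat\beta_i\|^2,\qquad\|\hat\beta_i\|^2\le\|P_{V_i}\beta\|^2\le\|\hat\beta_i\|^2+2m\eta.\tag{B.3}$$
Each projection is chosen from earlier information. By induction, given $\beta$ and the transcript, the unrevealed part of $W$ remains standard Gaussian.

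## B.2 The Process Learns Little

**Lemma 11.** *The energy $q_V=\mathbb E\|P_V\beta\|^2$ is at most $q(\tau)+C\Lambda^4\omega$. In particular, $q_V\le q(\tau)+\epsilon$ and $q_V\le C\Lambda^4\bar q$.*

*Proof.* Consider a modified process with the same decision rules, extended arbitrarily off the support of the original transcript subject to $v_i\perp V_{i-1}$. In step 3 it reveals a Gaussian vector with the same covariance as before, but with mean
$$(\Pi_{V_i}-\Pi_{V_{i-1}})\big[\Phi(\hat\beta_i)+\nabla\Phi(\hat\beta_i)P_{V_i}^\perp\beta\big].\tag{B.4}$$
By (B.2), the true mean is the same expression with $P_{V_i}\beta$ in place of $\hat\beta_i$.

*The two processes are close.* Whenever step 3 is performed, both $P_{V_i}\beta$ and $\hat\beta_i$ lie in the ball $\|u\|^2\le1-\epsilon/2$. Their distance is at most $\sqrt m\,\eta$. On this ball, the first two derivatives of $\Phi$ have operator norm at most $C\sqrt n/\epsilon^2$. Coupling round by round, the laws of the two transcripts differ in total variation by at most
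$$Cm^{3/2}\sqrt n\,\eta/\epsilon^2\le1/\tau .$$

*The modified process can be simulated.* For $w\perp V_i$ we have $\Pi_{V_{i-1}}\nabla\Phi(\hat\beta_i)w=\nabla\Phi(\hat\beta_{i-1})w$. Hence (B.4) is a known vector plus $A_i\beta$, where $A_i$ is a known linear map. By (B.2) and Pythagoras,
$$\|A_i\|_{\rm op}^2\le t_i:=n\big[\phi'(\|\hat\beta_i\|^2)-\phi'(\|\hat\beta_{i-1}\|^2)\big].$$
Step 3 can thus be generated from an observation of strength $t_i$: apply $A_i/\sqrt{t_i}$ and add independent Gaussian noise to complete the covariance. The initial revelation has strength $n\phi'(0)$. The strengths telescope, so the total used by all steps is at most
$$m\tau_0+n\phi'(h)\le\tau/4+Cnh^{k-1}/\epsilon\le\tau/2 .$$

Draw these observations from consecutive increments of the path $(t\beta+B_t)_{t\le\tau/2}$, where $B$ is a Brownian motion. The length of each increment is determined before it is read, so the increments have the required conditional laws. The path consists of an observation of strength $\tau/2$ and an independent Brownian bridge.

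It follows that the modified transcript is a function of $\mathcal O$, as in Lemma 7, and of $A=(a_1,\dots,a_m)$, where $a_i=0$ after stopping. The message $A$ takes at most $(3/\eta)^m$ values. By (B.3) and Lemma 7, the modified process satisfies
$$\mathbb E\|\hat\beta\|^2\le\mathbb E\big[2\langle\beta,\hat\beta\rangle-\|\hat\beta\|^2\big]\le\mathbb E\|\mathbb E[\beta\mid\mathcal O,A]\|^2\le q(\tau)+\frac{4m\log(3/\eta)}{\tau}.$$
The last term is at most $C\Lambda^4\omega$. Passing to the original process and to $P_V\beta$ adds at most $1/\tau+2m\eta\le2\omega$. $\square$

## B.3 A Round at Which the Remaining Data Is Useless

**Choosing the round.** Let $E_i$ be the event that round $i$ is started. On $E_i$ we have $\mathbb E[\langle\beta,v_i\rangle\mid\mathcal F_{i-1},\xi_i]=\|u_i\|$. The $v_i$ are orthogonal, so Jensen's inequality gives
$$\sum_{i=1}^m\mathbb E\big[\mathbb 1_{E_i}\|u_i\|^2\big]\le q_V .$$
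Fix a deterministic $i$ whose term is at most $q_V/m$. Write $E=E_i$, $\mathcal F=\mathcal F_{i-1}$ and $U=V_{i-1}$.

On $E$, let $\pi$ be the law of $\beta$ given $\mathcal F$. Let $\Delta$ be the total variation distance between $\gamma_d$ and the law of $\sqrt{\tau_0}P_U^\perp\beta+g$ under $\pi$. This observation can be generated from $\xi_i$. Thus (A.1), Pinsker's inequality and Lemma 11 give
$$\mathbb E[\mathbb 1_E\Delta^2]\le\frac{\tau_0}4\,\mathbb E\big[\mathbb 1_E\|u_i\|^2\big]\le\frac{\tau q_V}{16m^2}\le C\Lambda^{-2}\le C\epsilon^2.\tag{B.5}$$

**The unrevealed signal.** Fix a transcript in $E$. The unrevealed data is $\Psi_\beta$ plus standard Gaussian noise, where $\Psi_\beta=(I-\Pi_U)\Phi(\beta)$. The estimator is a polynomial of degree $D$ in this data.

For two posterior samples, put $a=\langle P_U\beta,P_U\beta'\rangle$ and $R=\langle P_U^\perp\beta,P_U^\perp\beta'\rangle$. By (B.2),
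$$K:=\langle\Psi_\beta,\Psi_{\beta'}\rangle=n\big[\phi(a+R)-\phi(a)-\phi'(a)R\big].$$
By (B.3), $|a|\le\min\{2h,1-\epsilon/2\}$.

Let $k'=\max\{k,2\}$. For $|t|\le1-\epsilon/4$ we have $|\phi''(t)|\le C\epsilon^{-2}|t|^{k'-2}$. If $|R|\le\epsilon/4$, we bound $K$ by Taylor's theorem. Otherwise we use $|K|\le Cn/\epsilon$. In both cases,
$$|K|\le\Lambda^C\,nR^2(\bar q+|R|)^{k'-2}.$$
Now use $|R|\le8\Lambda^3\omega\cdot\tau_0|R|$, together with $\omega\le\bar q\le2$ and $\omega^2=\bar q/\tau$. This gives
$$|K|\le\Lambda^C\,\frac{n\bar q^{\,k-1}}{\tau}\,(1+\tau_0|R|)^{2k}\le\Lambda^{C-C_0}(1+\tau_0|R|)^{2k}.\tag{B.6}$$

**Trimming the posterior.** Apply Lemma 8 to $u=\sqrt{\tau_0}P_U^\perp\beta$ with $J=4kD$. We obtain $\pi'\le\pi$ of mass at least $1-2\Delta-2\epsilon$ such that
$$\iint(\tau_0R)^j\,d\pi'd\pi'=\Big\|\int u^{\otimes j}d\pi'\Big\|^2\le\Lambda^{Cj},\qquad1\le j\le4kD.\tag{B.7}$$
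The even moments in (B.7), combined with (B.6), give $\iint|K|^jd\pi'd\pi'\le\Lambda^{(C-C_0)j}$ for $1\le j\le2D$. Lemma 9 therefore applies when $C_0$ is large. Moreover,
$$\Big\|\int F_\beta\,d\pi'\Big\|^2\le\iint(|a|+|R|)\,d\pi'd\pi'\le\int\|P_U\beta\|^2d\pi+\Lambda^C/\tau_0,$$
and the last term is at most $\epsilon$ by (B.1).

The loss is nonnegative and $\pi'\le\pi$. Hence the conditional risk is at least
$$1-\int\|P_U\beta\|^2d\pi-C(\Delta+\epsilon).$$

**Averaging.** By (B.5) and $U\subset V$,
$$\mathbb E\|f_\theta(Y)-F_\beta\|^2\ge1-q_V-\mathbb E\big[\mathbb 1_{E^c}(1-\|P_V\beta\|^2)\big]-C\epsilon .$$
On $E^c$ the process has stopped, so $\|P_V\beta\|^2>h$. If $h=1-\epsilon$, the expectation on the right is at most $\epsilon$. Otherwise it is at most $q_V/h\le C/\Lambda\le C\epsilon$. Since $q_V\le q(\tau)+\epsilon$, Proposition 10 follows. $\square$

## B.4 Reduction from Prompts

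*Proof of Part 1, Theorem 1.* View $f$ as a function of the examples $Z_i=(x_i,y_i)$ with values in $\mathcal E=L^2(\gamma_d)$. Its target is $F_\beta=\sigma_*(\langle\beta,\cdot\rangle)$. Since $\sigma_*$ is centered and normalized, its Hermite expansion gives $\|F_\beta\|=1$ and $|\langle F_\beta,F_{\beta'}\rangle|\le|\langle\beta,\beta'\rangle|$. We may assume that $f$ has finite risk and, by Jensen's inequality, that it is symmetric in the examples.

Let $Q=\gamma_d\otimes\nu$, let $P_\beta$ be the law of one example, and put $\psi_\beta=dP_\beta/dQ-1$. Since $P_\beta\ge c_0Q$, we have $f\in L^2(Q^N;\mathcal E)$ for almost every $\theta$. Fix such a $\theta$. For mean-zero $\psi\in L^2(Q)$ define
$$G(\psi)=\int f\,\prod_{i=1}^N(1+\psi(Z_i))\,dQ^N .$$
The Hoeffding expansion of $f$ under a product measure stops at order $D$. So $G$ is a polynomial of degree at most $D$ with Hilbert–Schmidt coefficients, and $G(\psi_\beta)=\mathbb E_\beta f$.

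Let $f_{j,\beta}$ be the $j$-th Hoeffding kernel of $f$ under $P_\beta$, and write $(N)_j=N!/(N-j)!$. For mean-zero $\psi_1,\dots,\psi_j$, the lower-order kernels integrate to zero, so
$$\nabla^jG(\psi_\beta)[\psi_1,\dots,\psi_j]=(N)_j\int f_{j,\beta}\ \psi_1\otimes\dots\otimes\psi_j\,dQ^j .$$
Consequently $\|\nabla^jG(\psi_\beta)\|^2\le(N)_j^2\,c_0^{-j}\|f_{j,\beta}\|_{L^2(P_\beta^j)}^2$. The variance of $f$ under $P_\beta^N$ is $\sum_{j\ge1}\binom Nj\|f_{j,\beta}\|^2_{L^2(P_\beta^j)}$. With $n_0=N/c_0$, we conclude that
$$\mathbb E_\beta\|f-F_\beta\|^2\ge\|G(\psi_\beta)-F_\beta\|^2+\sum_{j=1}^D\frac{\|\nabla^jG(\psi_\beta)\|^2}{j!\,n_0^j}.\tag{B.8}$$

In finite dimension, the right side of (B.8) is exactly the risk of the polynomial
$$\tilde f(Y)=\mathbb E_{W'}\,G\big((Y+\mathrm iW')/\sqrt{n_0}\big)$$
at $Y=\sqrt{n_0}\psi_\beta+W$. Indeed, $\tilde f(Y)=\sum_j\nabla^jG(\psi_\beta)[\mathrm{He}_j(W)]/(j!\,n_0^{j/2})$.

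It remains to identify the signal and pass to finite dimension. By the definition of $k$, the Hermite expansion of $\ell$ gives
$$\psi_\beta=(\ell_0(y)-1)+\sum_{j\ge k}\ell_j(y)\,\mathrm{He}_j(\langle\beta,x\rangle)/\sqrt{j!}.$$
The first term does not depend on $\beta$. The $j$-th term is the image of $\|\ell_j\|\beta^{\otimes j}$ under a fixed isometry, and these isometries have orthogonal ranges.

Replace $f$ by zero for those $\theta$ with $\|f\|_{L^2(Q^N)}>B$. This increases the risk by $o(1)$ as $B\to\infty$. Next truncate the series for $\psi_\beta$. For fixed $B$, the right side of (B.8) converges uniformly in $(\theta,\beta)$ as the truncation order grows. Restricting $G$ to the resulting finite-dimensional affine space only decreases the norms of its derivatives.

Proposition 10 now applies with $n=n_0\|\ell\|^2$ and $\lambda_j=\|\ell_j\|/\|\ell\|$, uniformly in the truncation order. Taking both limits and rescaling $\epsilon$ proves the first assertion.

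For the second, choose $\tau\le d/\epsilon$ attaining at least half the supremum in (3.1). Choose an event of probability at least $\delta$ whose denoising curve at $\tau$ is at most $q_\delta(\tau)+\min\{\epsilon/4,1/\tau\}$. Apply the first assertion, with $\epsilon/4$, to the conditioned law. The conditional risk is then at least $\epsilon/2$. $\square$

# C Proof of the Upper Bound

In this section $\Lambda=\log(edM/\mu)/(\epsilon\delta)$. We split the prompt into $O(\Lambda)$ blocks of $n$ examples, and each layer uses fresh blocks. We discard surplus examples, so that $\log n=O(\Lambda)$.

A *$(\tau,q)$-denoiser* is a randomized map from $(\theta,\sqrt\tau\beta+g)$ to a list of $\mathrm{poly}(d/(\epsilon\delta\mu))$ unit vectors. With probability at least $1-3\delta$, the list must contain a vector of overlap at least $q$.

## C.1 Denoisers from the Curve

**Lemma 12.** *If $q_\delta(\tau)\ge q\ge c\mu$, then a $(\Lambda^C\tau,(1-\epsilon)q)$-denoiser exists.*

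*Proof.* Put $p=\epsilon q/2$. Conditioned on any event of probability at least $\delta$, the normalized posterior mean has expected overlap at least $q$. It therefore reaches overlap $(1-\epsilon)q$ with probability at least $2p$. So for a fraction at least $p$ of the pairs $(\theta,\beta)$ in the event, it does so with probability at least $p$ over $g$. Remove these pairs and repeat. After at most $1/(p\delta)$ repetitions, the resulting maps cover all pairs except a set of mass less than $\delta$.

Fix a covered pair. Let $S$ be a set of noise vectors of Gaussian measure $p$ on which its map succeeds. Given $\xi=\sqrt\tau\beta/\varrho+g$, form $\varrho\xi+\sqrt{1-\varrho^2}g'$. On this input, the success probability over $g'$ is at least $T_\varrho\mathbb 1_S(g)$, where $T_\varrho$ is the Gaussian noise operator.

Put $\varrho_0^2=1/\log(1/p)$. Hypercontractivity gives $\|T_{\varrho_0}\mathbb 1_S\|_2\le p^{1/(1+\varrho_0^2)}\le ep$. Hence
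$$\mathrm{Var}(T_\varrho\mathbb 1_S)\le(\varrho/\varrho_0)^2e^2p^2\qquad(\varrho\le\varrho_0).$$
Take $\varrho^2=\delta\varrho_0^2/(4e^2)$. By Chebyshev's inequality, $T_\varrho\mathbb 1_S(g)\ge p/2$ with probability at least $1-\delta$. The denoiser applies every map to $\lceil2\log(1/\delta)/p\rceil$ independent draws of $g'$. $\square$

## C.2 Feature Extraction by Softmax Attention

Let $T_0(y)=\mathrm{sign}\,\mathbb E[\mathrm{He}_k(z)\mid y]$ and $T=(T_0-\mathbb ET_0)/2$. The coefficients $t_j=\mathbb E[T(y)\mathrm{He}_j(z)]$ vanish for $j<k$, and $t_k>0$. Define
$$H(a)=\mathbb E\big[T(y)e^{az-a^2/2}\big]=\sum_{j\ge k}t_ja^j/j! .$$
Fix $\rho\in(0,1]$ such that $|H(a)|\asymp|a|^k$ and $|H'(a)|\asymp|a|^{k-1}$ on $[-\rho,\rho]$. For a unit vector $v$, put
$$A(v)=\mathrm{Attn}(\rho v,T(y)),\qquad G(v)=\mathrm{Attn}(\rho v,T(y)x)-\rho A(v)\,v .$$

Let $\alpha=\langle v,\beta\rangle$. Exponential tilting shifts $x$ by $\rho v$. The population values of $A(v)$ and $G(v)$ are therefore $H(\rho\alpha)$ and $a\beta$, where $a=H'(\rho\alpha)$.

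Let $U=\mathrm{span}(v,\beta)$. Given the labels and the vectors $P_Ux_i$, the component $P_U^\perp G(v)$ has law $\mathcal N(0,\varsigma^2P_U^\perp)$. Here $\varsigma^2=\sum_ip_i^2T(y_i)^2$, where $p_i$ are the softmax weights. Apply Chebyshev's inequality to the numerators and the denominator, and Markov's inequality to the numerator of $\varsigma^2$. For $n\ge C/\delta$, with probability at least $1-\delta$,
$$|A(v)-H(\rho\alpha)|,\quad\|P_UG(v)-a\beta\|,\quad\varsigma\quad\le\quad\kappa:=C/\sqrt{n\delta}.\tag{C.1}$$

**Lemma 13** (One layer). *Suppose a $(\tau,q')$-denoiser is available and $nq^{k-1}\ge\Lambda^C(\tau+1/q')$. Then one layer maps any previously computed unit vector $v$ to a unit vector $v'$ such that*
$$\mathbb P\big(\langle v,\beta\rangle^2\ge q,\ \ \langle v',\beta\rangle^2<(1-\epsilon)q'\big)\le C\delta .$$
*For $k=1$ the condition on the overlap of $v$ can be dropped.*

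*Proof.* Condition on $(\theta,\beta,v)$ with $\alpha^2\ge q$. Then $|a|\ge cq^{(k-1)/2}$, which for $k=1$ holds for every $\alpha$. Hence $\sqrt\tau\kappa\le\delta|a|$. On the event (C.1), put
$$c_1=\sqrt\tau/a,\qquad c_2=(1-c_1^2\varsigma^2)^{1/2}.$$
Conditionally, $c_1G(v)+c_2g'$ is Gaussian with covariance $c_2^2P_U+P_U^\perp$. Its mean is within $\delta$ of $\sqrt\tau\beta$, and $1-c_2^2\le\delta^2$. So it is within $C\delta$ in total variation of an observation of strength $\tau$.

Rounding $c_1$ and $c_2$ to multiples of $\delta/d$ changes the mean by $O(\delta)$ and each variance by $O(\delta/d)$. The same bound therefore holds after rounding. The network runs the denoiser for all grid points in $[-\sqrt n,\sqrt n]\times[0,1]$ and merges the lists. Averaging over $(\theta,\beta,v)$, the probability that $\alpha^2\ge q$ and the merged list has no vector of overlap at least $q'$ is at most $C\delta$.

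Let $G'(v)$ be computed on a second block. By (C.1) and a Gaussian union bound, with probability at least $1-2\delta$ every listed $u$ satisfies
$$|\langle u,G'(v)\rangle-a\langle u,\beta\rangle|\le C\sqrt\Lambda\,\kappa\le\epsilon|a|\sqrt{q'}/4 .$$
Let $v'$ maximize $|\langle u,G'(v)\rangle|$ over the list. Then $|\langle v',\beta\rangle|\ge(1-\epsilon/2)\sqrt{q'}$. $\square$

## C.3 Using the Foothold

The next lemma applies the partial trace method of Damian et al. (2024) inside a subspace that may contain only part of $\beta$.

**Lemma 14.** *If $k\ge2$ and $n\ge\Lambda^CN_0$, then $O(1)$ layers produce a vector of overlap at least $c\mu$ with probability at least $1-C\delta$.*

*Proof.* Run the following procedure on every subspace of the foothold. Consider one subspace $W$ with $\mu'=\|P_W\beta\|^2\ge\mu$. Put $\bar\beta=P_W\beta/\sqrt{\mu'}$, $\bar x=P_Wx$ and $\chi=(\|\bar x\|^2-r)/\sqrt r$.

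We have $\mathbb E[T(y)z^j]=0$ for $j<k$ and $\mathbb E[T(y)z^k]=t_k$. Reading off the coefficient of $z^k$ gives, for $j\le k$ of the same parity as $k$,
$$\mathbb E\big[T(y)\chi^{(k-j)/2}\bar x^{\otimes j}\big]=t_k\,\mu'^{\,k/2}\,r^{-(k-j)/4}\,\bar\beta^{\otimes j}.\tag{C.2}$$
A head with zero query computes the corresponding empirical average.

If $k$ is even, set $w=T(y)\chi^{(k-2)/2}$. If $k$ is odd, first estimate (C.2) with $j=1$ on one block. Its mean is $\lambda\bar\beta$ with $n\lambda^2\ge\Lambda^C\sqrt r$. By Chebyshev's inequality, with probability at least $1-\delta$ the error along $\bar\beta$ is at most $\lambda/2$ and the total error is at most $\lambda r^{1/4}$. The normalized estimate $u$ then has $\langle u,\bar\beta\rangle\ge r^{-1/4}/4$. Set $w=T(y)\chi^{(k-3)/2}\langle u,\bar x\rangle$.

In both cases (C.2) gives
$$\mathbb E[w\,\bar x\bar x^\top]=\lambda'\bar\beta\bar\beta^\top,\qquad\lambda'\ge c\mu^{k/2}r^{-(k-2)/4}.$$
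Estimate this matrix on a fresh block. By hypercontractivity, truncation at $|w|\le\Lambda^C$ and $\|\bar x\|^2\le\Lambda^Cr$ changes the expectation by at most $1/n$, and changes no sample with probability at least $1-\delta$. The truncated summands have norm and matrix variance at most $\Lambda^Cr$. Since $n\ge r$, the matrix Bernstein inequality (Tropp, 2012) bounds the operator-norm error by $\Lambda^C\sqrt{r/n}\le\lambda'/10$. The top eigenvector thus has overlap at least $\mu/2$.

We now have $M$ candidates. For each candidate $v$, take the median of $A(v)$ over $C\Lambda$ fresh blocks. By (C.1) at constant confidence, all medians are within $C/\sqrt n$ of $H(\rho\langle v,\beta\rangle)$ with probability at least $1-\delta$. Since $n\ge\Lambda^C\mu^{-k}$, the candidate with the largest absolute median has overlap at least $c\mu$. $\square$

## C.4 Iteration and Prediction

*Proof of Part 2, Theorem 1.* We may assume that $\epsilon$ is below a small constant. Let $k\ge2$, and start from the vector given by Lemma 14. Put
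$$q^{(0)}=c\mu,\qquad q^{(l+1)}=\min\{2q^{(l)},1-3\epsilon\},\qquad N_1=N^*_{\epsilon,\delta}+(q^{(0)})^{-k}.$$
At level $q=q^{(l)}$, take $\tau=2N_1(5q)^{k-1}$, so that $1/\tau\le q$. If $q_\delta(\tau)\le\min\{4q,1-\epsilon\}$, then (3.1) gives $N^*_{\epsilon,\delta}\ge2N_1$, which is impossible. Lemma 12 therefore provides a denoiser of strength $\Lambda^C\tau$ with
$$q'=(1-\epsilon)\min\{4q,1-\epsilon\}.$$
Lemma 13 applies once $n\ge\Lambda^CN_1$, and $(1-\epsilon)q'\ge q^{(l+1)}$. After $O(\log(2/\mu))$ layers the overlap is at least $1-3\epsilon$, except with probability $C\delta\log(2/\mu)$.

For $k=1$, the choice $\tau=N^*_{\epsilon,\delta}+1$ has $q_\delta(\tau)>1-\epsilon$. One layer, started from any unit vector, then gives the same conclusion.

It remains to fix the sign of the final vector $v$, which is irrelevant if $\sigma_*$ is even. Otherwise $H_*(t)=\mathbb E\sigma_*(z+t)$ is not even, and we fix $t$ with $H_*(t)\ne H_*(-t)$. Since $\mathbb Ey^4<\infty$, the head $\mathrm{Attn}(tv,y)$ estimates $H_*(t\langle v,\beta\rangle)$ within $C/\sqrt{n\delta}$ with probability at least $1-\delta$. By continuity of $H_*$, this determines the sign.

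The network outputs $\sigma_*(\langle v,x\rangle)$. For $\alpha=\langle v,\beta\rangle\ge0$, the Hermite expansion bounds its conditional risk by $2(1-\alpha)\mathbb E(\sigma_*')^2\le C\epsilon$. On the failure event the conditional risk is at most $4$. $\square$

# D Proof of Corollary 6

Take $\epsilon=1/\log d$ and $\delta=1/\log^2d$. Let $\beta^1,\dots,\beta^M$ be the pool. The test feature is independent of its index, and the tasks are independent. Hence
$$I(\beta;\theta)\le\frac1M\sum_jI(\beta^j;\theta)\le\frac1MI(\beta^1,\dots,\beta^M;\theta)\le b.\tag{D.1}$$
Each lower bound below follows from part 1 of Theorem 1. Each upper bound follows from Lemmas 13 and 14 and the prediction step in C.4, using explicit denoisers.

**Uniform prior.** Here $\mathbb Ee^{\langle w,\beta\rangle}\le e^{\|w\|^2/(2r)}$. By the variational formula for relative entropy, any law $\pi$ satisfies $\|\mathbb E_\pi\beta\|^2\le\frac2r\mathrm{KL}(\pi\,\|\,\text{uniform})$. An observation of strength $\tau$ carries at most $\tau/2$ nats, so
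$$q(\tau)\le(2b+\tau)/r .$$
At $\tau=\max\{b,\sqrt r\}$ we have $q(\tau)+1/\tau\le4\tau/r=o(1)$. This proves the lower bound in the first two rows.

For the upper bound with $b\le\sqrt r$, use the support as a $(1,r,1)$-foothold. For larger $b$, store the signs of the first $\lfloor b\rfloor$ coordinates of each task in a fixed orthonormal basis. The normalized sign vector has overlap at least $cb/r$ with probability $1-e^{-cb}$. This foothold has cost $O((r/b)^k)=O(\bar N)$.

The denoiser projects its input onto the support and normalizes it. At strength $\tau$ its overlap is at least $\tau/(\tau+8r)$, except with probability $Ce^{-c\min(\tau,r)}$. At level $q$, the strength $32rq/\epsilon$ therefore reaches overlap $\min\{4q,1-\epsilon\}$. Each layer costs $\tilde O(rq^{2-k}+q^{-k})=\tilde O(\bar N)$ examples.

**Sparse prior.** Let $q^\circ$ be the denoising curve without weights, and let $\beta'$ be an independent copy of $\beta$. By (A.1) and $\mathrm{KL}\le\log(1+\chi^2)$,
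$$q^\circ(\tau)\le\frac2\tau\log\mathbb Ee^{2\tau\langle\beta,\beta'\rangle}.$$
The size of the intersection of the two supports is hypergeometric, so
$$\mathbb Ee^{s\langle\beta,\beta'\rangle}\le(1+(e-1)s/d)^s\le e^2 .$$
Hence $q^\circ(s/2)\le8/s$. Apply Lemma 7 to the model without weights, with message $A=\theta$. The observation is independent of $\theta$ given $\beta$, so (D.1) allows $B=b$. This gives $q(s/4)\le8(b+1)/s$, and the lower bound follows with $\tau=s/4$.

For the upper bound, store $b'=\lfloor b/\lceil\log_2(2d)\rceil\rfloor$ signed support coordinates of each task, which gives $\mu=b'/s$. If $b'=0$, use the $d$ coordinate axes, with $\mu=1/s$. At strength $Cs\log d$, keeping the signs of the $s$ entries of largest magnitude recovers $\beta$ exactly with probability at least $1-\delta$. One layer then suffices, and the total cost is $\tilde O(\mu^{-k}+s\mu^{1-k})=\tilde O(\bar N)$.

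**Power-law prior.** Write $p_j=\beta_j^2\asymp d^{a-1}j^{-a}$. The entropy argument used for the uniform prior, applied to each sign separately, gives
$$q(\tau)\le\sum_jp_j\min\{1,\tau p_j\}.$$
At $\tau=1/\|p\|_2=\tilde\Theta(d^{\min(1/2,1-a)})$ we have $q(\tau)\le1/\tau$, which yields the lower bound $\tau^k$. At $\tau=d/\log d$ we have $q(\tau)=o(1)$, which yields $\tilde\Omega(d)$.

For $a\le1/2$, use the $(1,d,1)$-foothold and the denoiser for the uniform prior, which works for every unit vector. For $a>1/2$, use the first coordinate axis, with $\mu=p_1\asymp d^{a-1}$.

At level $q$, let $J$ be minimal with $\sum_{j\le J}p_j\ge\min\{4q,1\}$. Then $J=O(dq^{1/(1-a)})$. Normalized projection onto the first $J$ coordinates reaches overlap $(1-\epsilon)\min\{4q,1\}$ at strength $\tilde O(J/q)$. The layer therefore costs $\tilde O(dq^{1/(1-a)-k})$ examples. This is largest at an endpoint of $[c\mu,1]$, where it equals $\tilde O(d^{k(1-a)})$ or $\tilde O(d)$. $\square$
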